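# On the price of Gaussian approximations of Gibbs posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational approximation of a Gibbs posterior is known to keep the PAC-Bayesian rate of convergence when a Kullback–Leibler condition holds, and this condition is usually checked one model at a time. We determine what is true without it, for every Gaussian or Gaussian process prior, every design and every dimension. Suppose that a Bernstein assumption holds and that the Gibbs posterior has excess risk $O(n^{-\alpha})$, with $0<\alpha<1$. In classification under the margin assumption, we prove that its Gaussian approximation always has excess risk $O(n^{-\alpha}\log n)$, and that $O(n^{1-\alpha})$ inducing points suffice. The same holds for all bounded unimodal losses once the prior covariance is divided by a logarithmic factor. For an arbitrary loss of bounded variation, the Gaussian approximation converges at rate $n^{-\alpha/(1+\alpha)}$ up to logarithms. This exponent is optimal, and the same deterioration can occur for log-concave posteriors. Mean field approximations may lose every polynomial rate.

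## 1 Introduction

Given a prior $\pi$, an empirical risk $r_n$ and a family $\mathcal F$ of tractable distributions, variational Bayes (VB) returns

$$\tilde\rho_\lambda=\arg\min_{\rho\in\mathcal F}\Big\{\lambda\int r_n\,\mathrm d\rho+\mathcal K(\rho,\pi)\Big\},$$

where $\mathcal K$ is the Kullback–Leibler divergence. Without the constraint $\rho\in\mathcal F$, the solution is the Gibbs posterior $\hat\rho_\lambda\propto e^{-\lambda r_n}\pi$. The basic statistical question is whether $\tilde\rho_\lambda$ learns as fast as $\hat\rho_\lambda$.

Alquier, Ridgway and Chopin (2016) showed that the PAC-Bayesian rate is preserved if $\mathcal F$ contains a distribution that is close enough, in Kullback–Leibler divergence, to the population version of $\hat\rho_\lambda$. For linear classification they verified this in finite dimension, under a regularity assumption on the design. Conditions of the same kind underlie the later theory of Alquier and Ridgway (2020), Yang, Pati and Bhattacharya (2020) and Zhang and Gao (2020). Ohn (2026) assumes instead that the approximation tracks the posterior in Wasserstein distance. For Gaussian process priors, Burt, Rasmussen and van der Wilk (2020) and Nieman, Szabó and van Zanten (2022) obtain guarantees in Gaussian regression from the spectrum of the kernel. The former single out non-conjugate models as a direction for further research.

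These results leave open whether good behaviour of the exact posterior is by itself enough. Failures are known for restricted families, such as too few inducing variables (Nieman, Szabó and van Zanten, 2023) or mean field approximations of wide networks (Coker et al., 2022). They do not tell us what happens when all Gaussian distributions are allowed.

We answer this question for Gaussian priors on linear predictors, in finite or infinite dimension. In classification with the 0–1 loss, under the margin assumption alone, we prove that

$$\text{excess risk of Gaussian VB at size }n\;\le\;C'\,\frac{\log(en)}{n}\Big(1+\sum_{m<n}\text{excess risk of the Gibbs posterior at size }m\Big).$$

The constant $C'$ depends only on the margin constant. Both sides involve actual expected risks, so no analysis of the prior or of the design is needed.

The table summarises our results when a Bernstein assumption holds and the Gibbs posterior converges at rate $n^{-\alpha}$, with $0<\alpha<1$.

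| Loss | Approximation | Rate |
|---|---|---|
| 0–1, margin assumption | Gaussian, $O(n^{1-\alpha})$ inducing points | $n^{-\alpha}\log n$ |
| bounded and unimodal | the same, with prior covariance divided by a multiple of $\log n$ | $n^{-\alpha}\log n$ |
| any loss of bounded variation | Gaussian | $n^{-\alpha/(1+\alpha)}\log^3 n$, with optimal exponent |
| 0–1, margin assumption | mean field Gaussian | may be no faster than a power of $1/\log n$ |

Section 2 sets up the framework, and Section 3 describes the variational families. Section 4 contains the general upper and lower bounds. We apply them to classification in Section 5, and to convex losses and Gaussian process models in Section 6. Proofs are given in the Appendix.

## 2 PAC-Bayesian framework

Let $Z_i=(X_i,Y_i)$ be independent copies of $Z=(X,Y)$. The input $X$ takes its values in a subset $\mathcal X$ of $\mathcal H$, where $\mathcal H$ is $\mathbb R^d$ or $\ell^2$. The parameter space $\Theta$ is, accordingly, $\mathbb R^d$ or $\mathbb R^{\mathbb N}$. The predictor is $\langle\theta,x\rangle=\sum_j\theta_jx_j$, set to zero if the series diverges.

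Unless stated otherwise, the coordinates of $\theta$ are independent $\mathcal N(0,1)$ variables under the prior $\pi$. This covers every centred Gaussian process with a separable reproducing kernel Hilbert space. Such a process has an expansion $\sum_j\theta_jh_j(\cdot)$, and $X$ then stands for the vector of features $(h_j)_j$. Conditions stated for all $\theta$ are only needed almost everywhere under the priors in use.

Given a loss $\ell(y,t)$, put

$$R(\theta)=\mathbb E\,\ell(Y,\langle\theta,X\rangle),\qquad r_n(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i,\langle\theta,X_i\rangle).$$

We fix a benchmark predictor with loss $\bar\ell(Z)$ and risk $\bar R\le\inf R$, typically the Bayes predictor or the best linear one. The excess loss and the excess risk are

$$D_\theta(Z)=\ell(Y,\langle\theta,X\rangle)-\bar\ell(Z),\qquad L(\theta)=\mathbb E D_\theta(Z)=R(\theta)-\bar R\in[0,\infty).$$

We write $\rho(h)=\int h\,\mathrm d\rho$. The symbol $C_0$ denotes a universal constant whose value may change, and $\tilde O$, $\tilde\Omega$ hide constants and powers of logarithms.

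**Definition 2.1.** For $\lambda>0$, the Gibbs posterior and its population version are the probability measures $\hat\rho_\lambda\propto e^{-\lambda r_n}\pi$ and $\pi_\lambda\propto e^{-\lambda L}\pi$. The *free energies* of the exact and of the restricted problem are

$$\Psi_\lambda=-\log\pi(e^{-\lambda L}),\qquad \Psi_\lambda(\mathcal F)=\inf_{\rho\in\mathcal F}\{\lambda\rho(L)+\mathcal K(\rho,\pi)\}.$$

We have $\Psi_\lambda=\lambda\pi_\lambda(L)+\mathcal K(\pi_\lambda,\pi)$ and

$$\Psi_\lambda(\mathcal F)=\Psi_\lambda+\inf_{\rho\in\mathcal F}\mathcal K(\rho,\pi_\lambda).$$

The last term is the quantity that the condition of Alquier, Ridgway and Chopin (2016, Theorems 4.2 and 4.3) requires to be small.

We treat slow and fast rates together, through a variant of the central condition of van Erven et al. (2015).

**Definition 2.2.** Let $c>0$ and $\gamma\ge0$. Assumption $\mathrm B(c,\gamma)$ holds if, for all $\theta$,

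$$\mathbb E\exp\{-2cD_\theta(Z)\}\le\exp\{-cL(\theta)+c\gamma\}.$$

We call $\mathrm B(c,0)$ the *Bernstein assumption*.

**Lemma 2.3.** *Suppose that $|D_\theta|\le1$. Then $\mathrm B(c,2c)$ holds for every $c>0$. If in addition $\mathbb ED_\theta^2\le CL(\theta)$ for some $C\ge1$, then $\mathrm B(c,0)$ holds for $c\le1/(4C)$.*

## 3 Variational approximations

**Definition 3.1.** The VB approximation $\tilde\rho_\lambda$ on a family $\mathcal F$ is a measurable minimiser over $\mathcal F$ of

$$J_n(\rho)=\frac\lambda n\sum_{i=1}^n\int D_\theta(Z_i)\,\rho(\mathrm d\theta)+\mathcal K(\rho,\pi),$$

or equivalently of $\mathcal K(\rho,\hat\rho_\lambda)$. Since the infimum need not be attained, we allow an error of $2^{-n}$ in the objective.

For a finite set $S\subset\mathcal H$, let $\theta_S$ be the projection of $\theta$ on the span of $S$. Let $\mathcal G(S)$ be the set of distributions under which $\theta_S$ is a non-degenerate Gaussian vector and the conditional law of $\theta$ given $\theta_S$ is the same as under $\pi$. We use three families.

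- **Full Gaussian family.** $\mathcal G$ is the union of all the $\mathcal G(S)$. In finite dimension it consists of all non-degenerate Gaussian distributions.
- **Sparse family.** $\mathcal G_M$ is the union of the $\mathcal G(S)$ with $S\subset\mathcal X$ and $|S|\le M$. This is the inducing point family of Titsias (2009) and Hensman, Matthews and Ghahramani (2015), with the locations treated as variational parameters.
- **Mean field family.** This consists of the Gaussian distributions with independent coordinates.

For $0<T\le1$, the *cooled prior* $\pi^T$ is the law of $\sqrt T\theta$ under $\pi$. We write $\mathcal G_M^T$ and $\Psi_\lambda^T(\cdot)$ for the objects defined with $\pi^T$ in place of $\pi$. In finite dimension, the Gibbs posterior for $\pi^T$ has density proportional to the power $1/T$ of that of $\hat\rho_{\lambda T}$. It is therefore a cold posterior in the sense of Wenzel et al. (2020).

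## 4 General results

### 4.1 The free energy determines the rate

Fix $c>0$. Let $\Delta_m(\mathcal F)=\mathbb E\,\tilde\rho_{cm}(L)$ be the expected excess risk of VB computed from the first $m$ observations, with $\tilde\rho_0=\pi$. Let $\Delta_m$ be the same quantity for the exact Gibbs posterior.

**Theorem 4.1.** *Let $\pi$ be any prior and $\mathcal F$ any family containing $\pi$. Under $\mathrm B(c,\gamma)$, with $\lambda=cn$,*

$$\Delta_n(\mathcal F)\le\frac{2\Psi_\lambda(\mathcal F)+2}{\lambda}+\gamma,\qquad \frac{\Psi_\lambda(\mathcal F)}{\lambda}\le\frac2n\sum_{m=0}^{n-1}\Delta_m(\mathcal F)+\frac2\lambda+\gamma .$$

*In particular, these inequalities hold for $\Delta_n$ and $\Psi_\lambda$.*

The first inequality is the usual PAC-Bayesian bound (Zhang, 2006; Catoni, 2007; Alquier, Ridgway and Chopin, 2016). The second adapts to VB the telescoping argument for exact posteriors (Barron, 1987; Haussler and Opper, 1997).

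Under the Bernstein assumption and for $0<\alpha<1$, they give

$$\Delta_n(\mathcal F)=O(n^{-\alpha})\iff\Psi_\lambda(\mathcal F)=O(\lambda^{1-\alpha}).$$

The Kullback–Leibler condition is thus necessary as well as sufficient. It remains to compare the two free energies.

### 4.2 Bounds for unimodal losses

**Definition 4.1.** The excess risk is *unimodal* if

$$L(\theta)=\int\phi(z,\langle\theta,x_z\rangle)\,\mu(\mathrm dz),$$

where $\mu$ is a probability measure, $x_z\in\mathcal X$, and each function $\phi(z,\cdot)$ is nonnegative and quasi-convex, meaning that its sublevel sets are intervals. For $B\ge1$, we consider two further conditions, each required for all $z$, all real $t,u$ and all $h>0$:

$$\phi(z,t+u\|x_z\|)\le B\,e^{u^2}\{1+\phi(z,t)\},\tag{G}$$

$$\phi(z,t+uh)\le B\,e^{|u|}\max\{\phi(z,t-h),\phi(z,t+h)\}.\tag{D}$$

With the Bayes predictor as benchmark, one can take for $\phi(x,t)$ the conditional excess risk of predicting $t$ at $x$. This is quasi-convex for the 0–1 loss and for every convex loss. The function $L$ itself may have many local minima.

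The growth condition (G) is mild: it holds with $B=1$ whenever $\phi\le1$. The doubling condition (D) excludes losses that are flat around their minimum.

**Theorem 4.2.** *Suppose that $L$ is unimodal, and let $\lambda\ge1$ and $M\ge400\,\Psi_\lambda$.*

*(i) Under (G), with $T=1/\{256\log(eB\lambda)\}$,*

$$\Psi_\lambda^T(\mathcal G_M^T)\le1+526\,\Psi_\lambda\log(eB\lambda).$$

*(ii) Under (D), no cooling is needed, and $\Psi_\lambda(\mathcal G_M)\le C_0B\,\Psi_\lambda$.*

In both parts, $\Psi_\lambda$ refers to the original prior. Neither the dimension nor the design appears.

The proof first writes $\pi_\lambda$ as a mixture of restrictions of $\pi$ to convex sets, using auxiliary variables in the spirit of Edwards and Sokal (1988). It then matches the moments of one component on a greedily chosen set of inputs. This combines the projection of Csató and Opper (2002) with the entropy increment used in pinning arguments (Montanari, 2008; Raghavendra and Tan, 2012). The last step rests on Grünbaum's inequality, which Gilad-Bachrach, Navot and Tishby (2004) used to analyse the Bayes point.

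### 4.3 Bounds for arbitrary losses

**Theorem 4.3.** *Suppose that $\bar R\ge0$ and that each $\ell(y,\cdot)$ takes values in $[0,1]$ and has total variation at most $2$. For every distribution $\rho$, every $\lambda>0$ and every $\delta\in(0,1/2]$,*

$$\Psi_\lambda(\mathcal G)\le\lambda\{2\rho(L)+20\delta\}+C_0\,\frac{1+\mathcal K(\rho,\pi)}{\delta}\log^3\frac1\delta.\tag{1}$$

*Consequently,*

$$\frac{\Psi_\lambda(\mathcal G)}{\lambda}\le C_0\inf_{s\ge2}\Big\{\frac{1+\Psi_s}{s}+\frac{s\log^3s}{\lambda}\Big\}.\tag{2}$$

The constants $1$ and $2$ in the assumption are a normalisation. The loss may be discontinuous and multimodal, and the model may be misspecified.

The proof is related to the decompositions of Gibbs measures in Eldan (2018) and Jain, Koehler and Risteski (2019). To reach the optimal dependence on $\delta$, it uses at each dyadic scale the self-bounding property of smooth nonnegative functions, familiar from Srebro, Sridharan and Tewari (2010).

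**Corollary 4.4.** *Assume $\mathrm B(c,0)$, take $\lambda=cn$, and suppose that $\Delta_n=O(n^{-\alpha})$ with $0<\alpha<1$.*

*(i) For a loss as in Theorem 4.3, $\Delta_n(\mathcal G)=O(n^{-\alpha/(1+\alpha)}\log^3n)$.*

*(ii) If $L$ is unimodal and (G) holds, VB with the cooled prior of Theorem 4.2 and $O(n^{1-\alpha})$ inducing points has expected excess risk $O(n^{-\alpha}\log n)$.*

*(iii) If $L$ is unimodal and (D) holds, VB with the original prior and $O(n^{1-\alpha})$ inducing points has expected excess risk $O(n^{-\alpha})$.*

*In case (i), if one only assumes that $\Delta_n\to0$, then $\Delta_n(\mathcal G)\to0$.*

### 4.4 Lower bounds

In the next theorem $\mathcal H=\ell^2$, and neither the prior nor the distribution of the data depends on $n$.

**Theorem 4.5.** *Let $0<\alpha\le1$.*

*(i) Let the loss be the convex function $(|y-t|-1)_+$, or its truncation at $1$. There is a distribution with $\|X\|\le1$ and $\bar R=0$ such that*

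$$\mathbb E\,\hat\rho_{n/4}(L)=\tilde O(n^{-\alpha}),\qquad \inf_{0<\lambda\le n}\mathbb E\,\tilde\rho_\lambda(L)=\tilde\Omega(n^{-\alpha/(1+\alpha)}),$$

*where $\tilde\rho_\lambda$ is the VB approximation on $\mathcal G$.*

*(ii) Let the loss be the 0–1 loss, and the benchmark the best linear classifier. There is a distribution such that, for $\lambda=n^{1/(1+\alpha)}$ and VB on $\mathcal G$,*

$$\mathbb E\,\hat\rho_\lambda(L)=\tilde O(\lambda^{-\alpha}),\qquad\mathbb E\,\tilde\rho_\lambda(L)=\tilde\Omega(\lambda^{-\alpha/(1+\alpha)}).$$

*In both examples, $\Psi_\lambda=\tilde O(\lambda^{1-\alpha})$ and $\Psi_\lambda(\mathcal G)=\tilde\Omega(\lambda^{1/(1+\alpha)})$.*

*(iii) If $\alpha<1$, there is a linearly separable classification problem such that $\mathbb E\,\hat\rho_{n/4}(L)=O(n^{-\alpha})$, while for every sample and every $\lambda\le n$ the mean field approximation satisfies*

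$$\tilde\rho_\lambda(L)\ge\tfrac18\{\log(144n)\}^{-\alpha/(1-\alpha)}.$$

With the truncated loss, example (i) satisfies $\mathrm B(1/4,0)$ and (G). It shows that the exponent in Corollary 4.4(i) is optimal, and that cooling can improve the rate of VB by a power of $n$. With the convex loss, it shows that log-concavity of the posterior does not prevent the deterioration.

In example (ii) the loss is scale invariant, so cooling has no effect. Unimodality therefore cannot be dropped from Theorem 4.2.

## 5 Application to classification

### 5.1 Preliminaries

Let $Y\in\{0,1\}$, $f_\theta(x)=\mathbf 1\{\langle\theta,x\rangle\ge0\}$ and $R(\theta)=\mathbb P(f_\theta(X)\ne Y)$. Let $\bar f$ be the benchmark classifier. We consider two settings.

- **(a)** $\bar f$ is the Bayes classifier, and the distribution of $(X,Y)$ is arbitrary. We put $C=1$.
- **(b)** $\bar f$ is any classifier for which the *margin assumption* holds: for some $C\ge1$ and all $\theta$, $\mathbb P(f_\theta(X)\ne\bar f(X))\le CL(\theta)$.

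By Lemma 2.3, $\mathrm B(c,2c)$ holds for every $c$ in both settings, and $\mathrm B(1/(4C),0)$ holds in setting (b).

### 5.2 Theoretical analysis

Since $f_\theta$ does not change when $\theta$ is multiplied by a positive number, the conclusion of Theorem 4.2(i) applies to the original prior.

**Corollary 5.1.** *In either setting, for $\lambda\ge1$ and $M\ge400\,C\,\Psi_\lambda$,*

$$\Psi_\lambda(\mathcal G)\le\Psi_\lambda(\mathcal G_M)\le1+526\,C\,\Psi_\lambda\log(e\lambda).\tag{3}$$

*Suppose further that $\mathrm B(c,\gamma)$ holds and that $\lambda=cn\ge1$. Put*

$$s_n=\frac1n\sum_{m=0}^{n-1}\Delta_m+\frac1\lambda+\gamma .$$

*Then, for $\mathcal F=\mathcal G$, or for $\mathcal F=\mathcal G_M$ with $M\ge800\,C\lambda s_n$,*

$$\Delta_n(\mathcal F)\le C_0\,C\,s_n\log(e\lambda).$$

Setting (b) with $c=1/(4C)$ gives the inequality stated in the Introduction. The fast rate of Alquier, Ridgway and Chopin (2016, Section 5) uses the same margin assumption, together with a finite dimension and their Assumption A1 on the design. Corollary 5.1 needs neither of these, and it transfers the rate that the Gibbs posterior actually has.

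**Remark 5.1.** The same argument applies to the empirical distribution, with $L=r_n$. For every data set and every $\lambda\ge1$,

$$\inf_{\rho\in\mathcal G}\{\lambda\rho(r_n)+\mathcal K(\rho,\pi)\}\le1+526\log(e\lambda)\inf_{\rho}\{\lambda\rho(r_n)+\mathcal K(\rho,\pi)\},$$

where the second infimum is over all distributions.

The logarithm in (3) is optimal up to a factor $\log\log\lambda$.

**Proposition 5.2.** *For every large $\lambda$, there is a linearly separable problem with $\Psi_\lambda\le2\log\log\lambda$ and $\Psi_\lambda(\mathcal G)\ge\frac18\log\lambda$.*

## 6 Application to convex losses and Gaussian process models

### 6.1 Convex Lipschitz losses

For convex losses, unimodality does not require a well-specified model.

**Lemma 6.1.** *Suppose that $\ell(y,\cdot)$ is convex and $1$-Lipschitz and that $\|X\|\le1$. Let the benchmark be the Bayes predictor, or a minimiser of $R$ over $\mathcal H$. Then $L$ is unimodal and (G) holds with $B=1$.*

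Theorem 4.2(i) therefore covers the hinge, logistic, quantile and Huber losses. For such losses, the VB objective with given inducing points is convex in the mean and the Cholesky factor of the covariance (Challis and Barber, 2013).

### 6.2 Log-concave likelihoods

Suppose that $Y$ given $X$ has density $p(\cdot\mid f_0(X))$, where $t\mapsto p(y\mid t)$ is positive and log-concave. Take $\ell(y,t)=-\log p(y\mid t)$ and the benchmark $f_0$. Then $L$ is unimodal, with

$$\phi(x,t)=\mathcal K\big(p(\cdot\mid f_0(x)),\,p(\cdot\mid t)\big).$$

Let $h^2(\theta)=1-\mathbb E\,e^{-D_\theta(Z)/2}$ be the squared Hellinger distance to the true distribution.

**Corollary 6.2.** *Let $n\ge2$, $\lambda=n/2$ and $n\varepsilon_n^2\ge1$. Assume the prior mass condition*

$$\pi(L\le\varepsilon_n^2)\ge e^{-n\varepsilon_n^2},$$

*and let $M\ge600\,n\varepsilon_n^2$.*

*(i) Under (D), VB on $\mathcal G_M$ satisfies $\mathbb E\,\tilde\rho_\lambda(h^2)\le C_0B\,\varepsilon_n^2$. Condition (D) holds in Gaussian and Laplace regression, and in logistic regression with bounded $f_0$.*

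*(ii) Under (G), VB on $\mathcal G_M^T$, with $T$ as in Theorem 4.2, satisfies $\mathbb E\,\tilde\rho_\lambda(h^2)\le C_0\,\varepsilon_n^2\log(eBn)$.*

The prior mass condition is the one used for exact posteriors (van der Vaart and van Zanten, 2008), and it does not involve the variational family. For example, it holds with $\varepsilon_n\asymp n^{-\beta/(2\beta+k)}$ for a Matérn prior of regularity $\beta$ on $[0,1]^k$ and a truth of Hölder and Sobolev regularity $\beta$ (van der Vaart and van Zanten, 2011). Tempered sparse variational logistic classification then attains this minimax rate with $O(n^{k/(2\beta+k)})$ inducing points. This is the order obtained by Nieman, Szabó and van Zanten (2022) in Gaussian regression with spectral inducing variables.

## 7 Discussion

For Gaussian priors, the accuracy of Gaussian VB can be deduced from that of the exact posterior. In classification under the margin assumption, the approximation costs at most a logarithmic factor. For other unimodal losses it can cost a power of $n$, which cooling the prior reduces to a logarithm. For general losses of bounded variation, the worst case changes the exponent from $\alpha$ to exactly $\alpha/(1+\alpha)$.

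These results concern the global minimiser of the variational objective. Finding it is a non-convex problem for the 0–1 loss, and also whenever the inducing points are optimised. Our risk is that of a draw from the approximation, so the lower bounds do not address its mean. The constants have not been optimised, and the value of $T$ is not meant as a practical recommendation. An efficient, data-driven version of the greedy choice of inducing points would be a useful next step.

## A Proofs

### A.1 Preliminary remarks

The letter $\xi$ denotes a standard Gaussian variable or vector. We use the chain rule and the data processing inequality for $\mathcal K$. When the reference measure is a product, $\mathcal K$ is at least the sum of the divergences of the marginals. We also use the following standard facts.

**(F1)** $\rho(h)\le\mathcal K(\rho,\pi)+\log\pi(e^h)$.

**(F2)** $2\mathcal K(\mathcal N(m,\Sigma),\mathcal N(0,I))=\|m\|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma$. In dimension one, with $\Sigma=s^2$, this is at least $m^2+(s-1)^2$.

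**(F3)** Marginals of log-concave functions are log-concave (Prékopa, 1973). A probability measure with a log-concave density with respect to $\mathcal N(0,I)$ has covariance $\preceq I$ (Brascamp and Lieb, 1976).

**(F4)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$, and gives mass at least $1/e$ to each side of its mean (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

**(F5)** If $\nu_0=\mathcal N(0,I)$, the quadratic Wasserstein distance satisfies $W_2^2(\nu,\nu_0)\le2\mathcal K(\nu,\nu_0)$ (Talagrand, 1996).

*Proof of Lemma 2.3.* Hoeffding's lemma gives $\mathbb Ee^{-2cD_\theta}\le e^{-2cL+2c^2}$, and $L\ge0$. For the second claim, use $e^{-u}\le1-u+u^2$ for $|u|\le1$ to obtain

$$\mathbb Ee^{-2cD_\theta}\le1-2cL+4c^2CL\le e^{-cL}.\qquad\square$$

### A.2 Proof of Theorem 4.1

Let $j_m=\mathbb EJ_m(\tilde\rho_{cm})$, so that $j_0=0$. Comparison with a fixed member of $\mathcal F$ gives

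$$j_n\le\Psi_\lambda(\mathcal F)+1.\tag{4}$$

We may also compare $\tilde\rho_{c(m+1)}$ with $\tilde\rho_{cm}$, which is independent of $Z_{m+1}$. This gives $j_{m+1}\le j_m+c\Delta_m(\mathcal F)+2^{-m-1}$, and hence

$$j_n\le c\sum_{m<n}\Delta_m(\mathcal F)+1.\tag{5}$$

Now let $h(\theta)=\lambda\{L(\theta)-\gamma\}-2c\sum_{i\le n}D_\theta(Z_i)$. By assumption, $\mathbb E\,\pi(e^h)\le1$. By (F1) and Jensen's inequality, $\mathbb E\{\tilde\rho_\lambda(h)-\mathcal K(\tilde\rho_\lambda,\pi)\}\le0$. This rearranges to

$$\mathbb E\{\lambda\tilde\rho_\lambda(L)+\mathcal K(\tilde\rho_\lambda,\pi)\}\le2j_n+\lambda\gamma.\tag{6}$$

The left side is at least $\lambda\Delta_n(\mathcal F)$, so (4) gives the first claim. It is also at least $\Psi_\lambda(\mathcal F)$, so (5) gives the second. $\square$

### A.3 Proof of Theorem 4.2

**Step 1: reduction to a log-concave measure.** Let $t_1<t_2<\cdots$ be the points of a Poisson process of rate $\lambda$ on $(0,\infty)$. Let $z_1,z_2,\dots$ be independent draws from $\mu$, independent of this process. Denote their joint law by $\mathbf P$, and set

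$$V=\{\theta:\ \phi(z_i,\langle\theta,x_{z_i}\rangle)\le t_i\text{ for all }i\}.$$

For fixed $\theta$, the number of violated constraints is Poisson with mean $\lambda L(\theta)$. Thus $\mathbf P(\theta\in V)=e^{-\lambda L(\theta)}$.

By Fubini's theorem, $\mathrm d\mathbf Q=e^{\Psi_\lambda}\pi(V)\,\mathrm d\mathbf P$ defines a probability measure, under which $\pi(V)>0$ almost surely. Writing $\pi_V=\pi(\cdot\mid V)$, we have

$$\mathbb E_{\mathbf Q}\,\lambda\pi_V(L)=\lambda\pi_\lambda(L)\le\Psi_\lambda,\qquad \mathbb E_{\mathbf Q}\log\frac1{\pi(V)}\le\log\mathbb E_{\mathbf Q}\frac1{\pi(V)}\le\Psi_\lambda .$$

Since $\mathcal K(\pi_V,\pi)=-\log\pi(V)$, some realisation $\nu=\pi_V$ satisfies

$$\lambda\nu(L)+\mathcal K(\nu,\pi)\le2\Psi_\lambda.\tag{7}$$

Each constraint defining $V$ restricts a linear form to an interval. Let $V_k$ be the set defined by the first $k$ constraints. For finite $S$, the function $u\mapsto\pi(V_k\mid\theta_S=u)$ is log-concave by (F3), and so is its decreasing limit as $k\to\infty$.

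Under $\nu$, the vector $\theta_S$ therefore has a log-concave density with respect to the standard Gaussian measure. Its mean $m_S$ exists, and its covariance satisfies $0\prec\Sigma_S\preceq I$.

**Step 2: choice of the inducing points.** Let $q_S\in\mathcal G(S)$ be the distribution under which $\theta_S\sim\mathcal N(m_S,\Sigma_S)$, with $q_\emptyset=\pi$. The function $\log(\mathrm dq_S/\mathrm d\pi)$ is a quadratic polynomial in $\theta_S$. It therefore has the same expectation under $\nu$ and under $q_{S'}$, for every $S'\supset S$. Consequently,

$$\mathcal K(\nu,\pi)=\mathcal K(\nu,q_S)+\mathcal K(q_S,\pi),\qquad \mathcal K(q_{S'},\pi)=\mathcal K(q_{S'},q_S)+\mathcal K(q_S,\pi).\tag{8}$$

For $x\ne0$, let $(m_x,\sigma_x^2)$ be the mean and variance of $\langle\theta,x\rangle$ under $\nu$. Let $(a_x,s_x^2)$ be its mean and variance under $q_S$. Start from $S=\emptyset$, and add to $S$ any $x\in\mathcal X\setminus\{0\}$ for which

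$$\mathcal K\big(\mathcal N(m_x,\sigma_x^2),\mathcal N(a_x,s_x^2)\big)>1/200 .$$

By data processing and the second identity in (8), each addition increases $\mathcal K(q_S,\pi)$ by more than $1/200$. By the first identity and (7), this quantity never exceeds $2\Psi_\lambda$. The procedure thus stops with $|S|\le400\Psi_\lambda$.

At that point, every $x\in\mathcal X\setminus\{0\}$ satisfies

$$\frac{(m_x-a_x)^2}{s_x^2}+r-1-\log r\le\frac1{100},\qquad r=\frac{\sigma_x^2}{s_x^2}.$$

Hence $|m_x-a_x|\le s_x/10$ and $\sigma_x\ge0.9\,s_x$. It follows that

$$|t-a_x|\le s_x/8\quad\Longrightarrow\quad|t-m_x|\le\sigma_x/4.\tag{9}$$

Also $s_x\le\|x\|$, because $\Sigma_S\preceq I$.

**Step 3: a pointwise bound.** Fix $z$, and write $x=x_z$ and $\bar\phi(z)=\int\phi(z,\langle\theta,x\rangle)\,\nu(\mathrm d\theta)$. Suppose that $x\ne0$ and $|t-m_x|\le\sigma_x/4$.

By (F4), each of the events $\{\langle\theta,x\rangle\ge t\}$ and $\{\langle\theta,x\rangle\le t\}$ has $\nu$-probability at least $1/e-1/4>1/9$. By quasi-convexity, $\phi(z,\langle\theta,x\rangle)\ge\phi(z,t)$ throughout one of them. Together with (9), this gives

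$$\phi(z,a_x+us_x)\le9\bar\phi(z)\qquad\text{for }|u|\le1/8.\tag{10}$$

This also holds for $x=0$, with $a_x=s_x=0$.

**Step 4: proof of (i).** Let $q\in\mathcal G_M^T$ be the law of $m_S+\sqrt T(\theta-m_S)$ when $\theta\sim q_S$. By (F2) and (8),

$$\mathcal K(q,\pi^T)\le\mathcal K(q_S,\pi)/T\le\mathcal K(\nu,\pi)/T.$$

Under $q$, the variable $\langle\theta,x\rangle$ is distributed as $a_x+\sqrt Ts_x\xi$. Use (10) when $T\xi^2\le1/64$. Otherwise use (G) at $t=a_x$, followed by (10) at $u=0$. We obtain

$$\mathbb E\,\phi(z,a_x+\sqrt Ts_x\xi)\le9\bar\phi(z)+B\{1+9\bar\phi(z)\}\,\mathbb E\big[e^{T\xi^2}\mathbf 1\{T\xi^2>1/64\}\big].$$

Since $T\le1/9$, the last expectation is at most

$$e^{-1/(256T)}\,\mathbb Ee^{3\xi^2/8}=\frac{2}{eB\lambda}.$$

Integrating over $z$ and using (7),

$$\lambda q(L)+\mathcal K(q,\pi^T)\le\frac{2\Psi_\lambda}{T}+\frac{2(\lambda+18\Psi_\lambda)}{e\lambda}\le1+526\,\Psi_\lambda\log(eB\lambda).$$

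**Step 5: proof of (ii).** Take $q=q_S$. For $x\neq0$, apply (D) with $t=a_x$, $h=s_x/8$ and $u=8\xi$, and then (10). This gives $q(L)\le9B\,\mathbb E[e^{8|\xi|}]\,\nu(L)$. The claim follows from (7) and (8). $\square$

### A.4 Proof of Theorem 4.3

Let $K=\mathcal K(\rho,\pi)$, which we may assume finite. The proof only uses $K$ as an upper bound on this divergence.

**Reduction to finite dimension.** Let $L_d$ be the conditional expectation of $L$ given $\theta_1,\dots,\theta_d$ under $\pi$. It is nonnegative. It is obtained by convolving each loss with a Gaussian kernel, which preserves the bounds on range and variation.

By bounded martingale convergence and $\rho\ll\pi$, we have $\rho(L_d)\to\rho(L)$. A Gaussian distribution on the first $d$ coordinates, completed by the prior, belongs to $\mathcal G$ and gives the same expectation to $L$ and $L_d$. It therefore suffices to prove (1) on $\mathbb R^d$, for

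$$L(\theta)=\int\ell_z(\langle\theta,x_z\rangle)\,\mu(\mathrm dz)-\bar R\ \ge0\quad\text{a.e.},\tag{11}$$

where each $\ell_z$ has values in $[0,1]$ and variation at most $2$.

We may take $\|x_z\|=1$ by rescaling the argument of $\ell_z$, using a constant function when $x_z=0$. The form (11) is preserved by invertible affine changes of $\theta$.

Put $\sigma=\delta^2$ and $a=\sqrt{1-\sigma^2}$. The *smoothing* $\mathsf S\rho'$ of a distribution $\rho'$ relative to $\mathcal N(m,\Sigma)$ is the law of

$$m+a(\theta-m)+\sigma\Sigma^{1/2}\xi,\qquad\theta\sim\rho',$$

with $\xi$ independent of $\theta$. The first lemma finds a reference measure relative to which smoothing is harmless.

**Lemma A.1.** *Let $k=\lceil(1+K)/\delta\rceil$. There is a random pair $(\pi',\rho')$, with $\pi'=\mathcal N(m,\Sigma)$, such that $\Sigma\preceq I$, $\det\Sigma\ge\sigma^{2k}$ and*

$$\mathbb E\|m\|^2\le4K+2k,\qquad\mathbb E\,\mathcal K(\rho',\pi')\le K,\qquad\mathbb E\,(\mathsf S\rho')(L)\le\rho(L)+9\delta,$$

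*where the smoothing is relative to $\pi'$.*

*Proof.* Let $z_1,\dots,z_k\sim\mu$ and $\xi_1,\dots,\xi_k\sim\mathcal N(0,1)$ be independent of each other and of $\theta$. Write $\mathbf P_\pi$ and $\mathbf P_\rho$ for the joint laws when $\theta\sim\pi$ and $\theta\sim\rho$. Their divergence satisfies $\mathcal K(\mathbf P_\rho,\mathbf P_\pi)\le K$.

Starting from $m_0=0$ and $\Sigma_0=I$, put $x_i=x_{z_i}$, $s_i^2=x_i^\top\Sigma_{i-1}x_i$ and

$$U_i=\frac{\langle\theta-m_{i-1},x_i\rangle}{s_i},\qquad W_i=aU_i+\sigma\xi_i,$$

$$m_i=m_{i-1}+\frac{aW_i}{s_i}\Sigma_{i-1}x_i,\qquad\Sigma_i=\Sigma_{i-1}-\frac{a^2}{s_i^2}\Sigma_{i-1}x_ix_i^\top\Sigma_{i-1}.$$

Then $\Sigma_i\preceq I$ and $\det\Sigma_i=\sigma^{2i}$. Let $\mathcal A_i$ be the $\sigma$-algebra generated by $(z_j,W_j)_{j\le i}$. Under $\mathbf P_\pi$, Gaussian conditioning shows the following.

- Given $\mathcal A_i$, the law of $\theta$ is $\mathcal N(m_i,\Sigma_i)$.
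- Given $\mathcal A_{i-1}$, the law of $(z_i,W_i)$ is $\mu\otimes\mathcal N(0,1)$.
- Given $z_1,\dots,z_i$, the vector $m_i$ is centred Gaussian, with covariance $I-\Sigma_i\preceq I$ of rank at most $i$.

The third property gives $\mathbb E_\pi e^{\|m_i\|^2/4}\le2^{i/2}$. Hence $\mathbb E_\rho\|m_i\|^2\le4K+2k$ by (F1).

By the chain rule, there is an index $i\le k$ such that

$$\mathbb E_\rho\,\mathcal K\big(\mathbf P_\rho((z_i,W_i)\in\cdot\mid\mathcal A_{i-1}),\ \mu\otimes\mathcal N(0,1)\big)\le K/k\le\delta.\tag{12}$$

Let $\pi'$ and $\rho'$ be the conditional laws of $\theta$ given $\mathcal A_{i-1}$ under $\mathbf P_\pi$ and $\mathbf P_\rho$. We regard them as random measures under $\mathbf P_\rho$. The chain rule gives $\mathbb E\,\mathcal K(\rho',\pi')\le K$.

It remains to bound the effect of smoothing. Put $g(u)=\ell_{z_i}(\langle m_{i-1},x_i\rangle+s_iu)$. Since $(z_i,\xi_i)$ is independent of $(\theta,\mathcal A_{i-1})$,

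$$\mathbb E\,(\mathsf S\rho')(L)-\rho(L)=\mathbb E_\rho\{g(W_i)-g(U_i)\}.$$

If $|W_i|$ and $|\xi_i|$ are at most $1/\delta$, then $|U_i-W_i|\le(1/a-1+\sigma/a)/\delta\le2\delta$. Let $v(w)$ be the variation of $g$ on $(-\infty,w]$, and define

$$\chi(w)=\min\big\{1,\ v(w+2\delta)-v(w-2\delta)+\mathbf 1\{|w|>1/\delta\}\big\}.$$

Then $|g(W_i)-g(U_i)|\le\chi(W_i)+\mathbf 1\{|\xi_i|>1/\delta\}$.

The Lebesgue integral of $v(w+2\delta)-v(w-2\delta)$ is at most $8\delta$. The mean of $\chi$ under $\mathcal N(0,1)$ is therefore at most $3.2\delta+\delta^2\le4\delta$. Apply (F1) conditionally on $\mathcal A_{i-1}$, using (12) and $e^\chi\le1+(e-1)\chi$. This gives

$$\mathbb E_\rho\,\chi(W_i)\le\delta+4(e-1)\delta\le8\delta.$$

Finally, $\mathbb P(|\xi_i|>1/\delta)\le\delta$. $\square$

The second lemma replaces a smoothed distribution by a mixture of Gaussian distributions.

**Lemma A.2.** *Let $L$ satisfy (11), let $N>0$, and put $H=1+\lceil\log_2\sigma^{-2}\rceil$. There is an orthogonal projection $\Pi$ of rank at most $N\log(2/\sigma^2)$ with the following property. If $q_\theta=\mathcal N(a\Pi\theta,\ \sigma^2\Pi+I-\Pi)$, then for every distribution $\rho'$,*

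$$\int q_\theta(L)\,\rho'(\mathrm d\theta)\le2(\mathsf S\rho')(L)+\frac{2H}{N}\mathcal K(\rho',\pi),$$

*where the smoothing is relative to $\pi$.*

*Proof.* Write $y_z=(I-\Pi)x_z$, and start from $\Pi=0$. If a unit vector $w\in\ker\Pi$ satisfies

$$\int\frac{\langle y_z,w\rangle^2}{\|y_z\|^2+\sigma^2}\,\mu(\mathrm dz)>\frac1N,$$

add $w$ to the range of $\Pi$. Since $\log(1-u)\le-u$, this lowers $\int\log(\|y_z\|^2+\sigma^2)\,\mu(\mathrm dz)$ by more than $1/N$. That integral lies between $\log\sigma^2$ and $\log2$. The procedure therefore stops within the stated rank, and then

$$\int\frac{y_zy_z^\top}{\|y_z\|^2+\sigma^2}\,\mu(\mathrm dz)\preceq\frac IN.\tag{13}$$

Assume that $\mathcal K(\rho',\pi)<\infty$, and condition on $\Pi\theta$. Let $\nu$ be the conditional law of $(I-\Pi)\theta$ under $\rho'$, and let $\nu_0$ be the standard Gaussian measure on $\ker\Pi$.

Put $\tau_j=2^{-j}$ for $1\le j<H$, and $\tau_H=2^{1-H}\le\sigma^2$. These numbers sum to one, and $\sum_{i>j}\tau_i=\tau_j$ for $1\le j<H$. Define

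$$u_H(g_1,\dots,g_H)=\mathbb E\,L\Big(a\Pi\theta+a\sum_{i=1}^H\sqrt{\tau_i}\,g_i+\sigma\xi\Big),\qquad u_{j-1}=\int u_j\,\nu_0(\mathrm dg_j),$$

where the expectation is over $\xi$. Each $u_j$ is smooth and nonnegative, and $u_0=q_\theta(L)$.

We claim that the Hessian of $u_j$ in $g_j$ is $\preceq I/N$. In $u_j$, the function $\ell_z$ is convolved with a Gaussian kernel of variance

$$s_z^2=a^2\|y_z\|^2\sum_{i>j}\tau_i+\sigma^2.$$

Since $0\le\ell_z\le1$, the second derivative of this convolution is at most $\mathbb E(\xi^2-1)_+/s_z^2\le1/(2s_z^2)$. The Hessian is thus bounded by

$$\int\frac{a^2\tau_j}{2s_z^2}\,y_zy_z^\top\,\mu(\mathrm dz).$$

Both for $j<H$ and for $j=H$, we have $a^2\tau_j/(2s_z^2)\le1/(\|y_z\|^2+\sigma^2)$. The claim now follows from (13).

A nonnegative function $u$ with Hessian $\preceq I/N$ satisfies

$$0\le u(g-N\nabla u(g))\le u(g)-\tfrac N2\|\nabla u(g)\|^2.$$

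Hence $\sqrt u$ is Lipschitz with constant $(2N)^{-1/2}$. By Minkowski's inequality and (F5), for every distribution $\nu'$,

$$\sqrt{\nu_0(u)}\le\sqrt{\nu'(u)}+\sqrt{\mathcal K(\nu',\nu_0)/N}.\tag{14}$$

Let $Q$ be the law of $(g_1,\dots,g_H)$ with density $\frac{\mathrm d\nu}{\mathrm d\nu_0}(\sum_i\sqrt{\tau_i}g_i)$ with respect to $\nu_0^{\otimes H}$. Under $Q$, the sum $\sum_i\sqrt{\tau_i}g_i$ has law $\nu$. Let $K_j$ be the expected divergence from $\nu_0$ of the conditional law of $g_j$ given $g_1,\dots,g_{j-1}$. The chain rule gives $\sum_jK_j=\mathcal K(\nu,\nu_0)$.

Apply (14) to this conditional law and take norms in $L^2(Q)$:

$$\sqrt{Q(u_{j-1})}\le\sqrt{Q(u_j)}+\sqrt{K_j/N}.$$

Summing over $j$, applying the Cauchy–Schwarz inequality and squaring, we get

$$u_0\le2Q(u_H)+2H\,\mathcal K(\nu,\nu_0)/N.$$

It remains to average over $\Pi\theta$. The average of $Q(u_H)$ is $(\mathsf S\rho')(L)$, and that of $\mathcal K(\nu,\nu_0)$ is at most $\mathcal K(\rho',\pi)$. $\square$

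**Conclusion.** Take $(\pi',\rho')$ from Lemma A.1. Apply Lemma A.2 in the coordinates $\theta'=\Sigma^{-1/2}(\theta-m)$, with $N=H(1+K)/\delta$. Drawing $\theta$ from $\rho'$, we obtain a random Gaussian distribution

$$q=\mathcal N\big(m+a\Sigma^{1/2}\Pi\theta',\ \Sigma^{1/2}(\sigma^2\Pi+I-\Pi)\Sigma^{1/2}\big)$$

such that $\mathbb E\,q(L)\le2\rho(L)+20\delta$.

Let $r=N\log(2/\sigma^2)$. Applying (F1) to $\|\Pi\theta'\|^2/4$ gives $\mathbb E\|\Pi\theta'\|^2\le4K+2r$. The covariance of $q$ is $\preceq I$ and has determinant at least $\sigma^{2(k+r)}$. By (F2),

$$\mathbb E\,\mathcal K(q,\pi)\le8K+(k+r)\Big(2+\log\frac1\sigma\Big)\le C_0\frac{1+K}{\delta}\log^3\frac1\delta .$$

Since $\Psi_\lambda(\mathcal G)\le\mathbb E\{\lambda q(L)+\mathcal K(q,\pi)\}$, this proves (1).

For (2), take $\rho=\pi_s$ and $\delta=(1+\Psi_s)/s$. Then $\rho(L)\le\delta$, $(1+K)/\delta\le s$ and $1/\delta\le s$. If $\delta>1/2$, use instead $\Psi_\lambda(\mathcal G)\le\lambda\pi(L)\le\lambda$. $\square$

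*Proof of Corollary 4.4.* The second inequality of Theorem 4.1 and the monotonicity of $s\mapsto\Psi_s$ give $\Psi_s=O(s^{1-\alpha})$. For (i), take $s=\lambda^{1/(1+\alpha)}$ in (2). For (ii) and (iii), use Theorem 4.2. In each case, conclude with the first inequality of Theorem 4.1, applied with the relevant prior. If only $\Delta_n\to0$, then $\Psi_s=o(s)$, and (2) with $s=\sqrt\lambda$ gives $\Psi_\lambda(\mathcal G)=o(\lambda)$. $\square$

### A.5 Proof of Theorem 4.5

**The first two examples.** Let $e_0,e_1,\dots$ be the canonical basis. For $j\ge1$, let $\mu_j$ be probabilities proportional to $1/\{j\log^2(j+1)\}$. Put $p_j=j^{-\alpha}/4$, and define $t_j$ by $\mathbb P(|\xi|>t_j)=p_j$. Then $t_j>1$ and $t_j^2=O(\log(j+1))$.

For (i), let $Y=0$, and let $X=e_j/t_j$ with probability $\mu_j$. Then

$$L(\theta)=\sum_j\mu_j\ell_j(\theta_j),\qquad \ell_j(u)=\ell(0,u/t_j).$$

The function $\ell_j$ vanishes on $[-t_j,t_j]$, and $\mathbb E\,\ell_j(\xi)\le\mathbb E(|\xi|-t_j)_+\le p_j$.

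For (ii), let $(X,Y)=(e_0,1)$ with probability $1/2$. Give probability $\mu_j/8$ to each of the four pairs

$$(t_je_0\pm e_j,\ 1),\qquad(p_je_0\pm e_j,\ 0).$$

Let $A_j=\{|\theta_j|>t_j\theta_0\}\cup\{|\theta_j|\le p_j\theta_0\}$. Counting errors shows that $R=\frac18+\frac18\sum_j\mu_j\mathbf 1_{A_j}$ when $\theta_0\ge0$, and that $R\ge1/2$ when $\theta_0<0$. Thus $\bar R=1/8$, attained at $\theta=(1,1,\dots)$, and

$$L\ge\frac18\sum_j\mu_j\mathbf 1_{A_j},\quad\text{with equality when }\theta_0\ge0 .$$

In both examples, let $\rho$ be $\pi$ conditioned on $\theta_0\in[1,2]$ and on $2p_j<|\theta_j|\le t_j$ for all $1\le j\le\lambda$. The $j$th condition fails with probability at most $3p_j\le3/4$. Hence

$$\mathcal K(\rho,\pi)\le C_0\Big(1+\sum_{j\le\lambda}p_j\Big),\qquad\rho(L)\le\sum_{j>\lambda}\mu_jp_j\le\lambda^{-\alpha}.$$

This proves that $\Psi_\lambda=\tilde O(\lambda^{1-\alpha})$. The lower bounds rest on the following lemma.

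**Lemma A.3.** *In both examples, uniformly over $q\in\mathcal G$ with $\mathcal K(q,\pi)\le K$, we have $q(L)=\tilde\Omega(K^{-\alpha})$ as $K\to\infty$.*

*Proof.* Given $\theta_0$, each $\theta_j$ has a Gaussian law $\mathcal N(m_j,s_j^2)$ under $q$. Let $k_j$ be its divergence from $\mathcal N(0,1)$. We have $q(\sum_jk_j)\le K$, so $\sum_jk_j\le2K$ with probability at least $1/2$. Fix a value of $\theta_0$ for which this holds.

Call $j$ *good* if $k_j\le1/(8t_j^4)$. At most $16Kt_{2N}^4$ indices in $(N,2N]$ are not good. If $N$ is a large enough multiple of $K\log^2K$, at least $N/2$ of them are good.

For a good $j$, (F2) gives $|m_j|\le1/2$ and $|s_j-1|\le1/(2t_j^2)$. Hence $(t_j+1/t_j)/s_j\le t_j+3/t_j$. A shift of the mean can only increase a two-sided Gaussian tail. By the standard bounds on Mills' ratio, there is thus a universal $c_0>0$ such that

$$q(|\theta_j|>t_j+1/t_j\mid\theta_0)\ge\mathbb P(|\xi|>t_j+3/t_j)\ge c_0p_j.$$

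The conditional density of $\theta_j$ is bounded below on $[-1/4,1/4]$. After reducing $c_0$, we therefore also have $q(|\theta_j|\le p_j\mid\theta_0)\ge c_0p_j$.

In example (i), $\ell_j(\theta_j)\ge t_j^{-2}$ on the first event. In example (ii), $A_j$ contains the first event if $\theta_0\le1$, and the second if $\theta_0>1$. In both cases,

$$q(L)\ge\frac{c_0N\mu_{2N}p_{2N}}{32\,t_{2N}^2}=\tilde\Omega(K^{-\alpha}).\qquad\square$$

Taking $K=\lambda^{1/(1+\alpha)}$ in the lemma shows that $\Psi_\lambda(\mathcal G)=\tilde\Omega(\lambda^{1/(1+\alpha)})$ in both examples.

**Risks in (i).** Let $N_j$ be the number of observations with $X_i=e_j/t_j$. The Gibbs posterior $\hat\rho_{n/4}$ is a product measure. Its $j$th factor has density at most $\frac43e^{-N_j\ell_j/4}$ with respect to $\mathcal N(0,1)$. For $u>0$,

$$\mu_ju\,\mathbb Ee^{-N_ju/4}\le\mu_ju\exp\{-n\mu_j(1-e^{-u/4})\}\le(u+4)\min(\mu_j,1/n),$$

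where we used $x/(1-e^{-x})\le1+x$. Therefore

$$\mathbb E\,\hat\rho_{n/4}(L)\le7\sum_jp_j\min(\mu_j,1/n)=\tilde O(n^{-\alpha}).$$

To treat VB, modify $\pi$ by giving standard deviation $1/n$ to $\theta_1,\dots,\theta_N$, where $N=\lceil n^{1/(1+\alpha)}\rceil$. This distribution has excess risk at most $1/n+N^{-\alpha}$ and divergence at most $N\log n$. So $\Psi_n(\mathcal G)=\tilde O(n^{1/(1+\alpha)})$.

Since $D_\theta\ge0$, inequality (4) gives $\mathbb E\,\mathcal K(\tilde\rho_\lambda,\pi)\le\Psi_n(\mathcal G)+1$ for every $\lambda\le n$. Markov's inequality and Lemma A.3 give the lower bound.

**Risks in (ii).** Here $c=\lambda/n=\lambda^{-\alpha}$, and $\mathrm B(c,2c)$ holds. Theorem 4.1 gives the bound for the Gibbs posterior. By (2), (4) and (6),

$$\mathbb E\,\mathcal K(\tilde\rho_\lambda,\pi)\le2\Psi_\lambda(\mathcal G)+2+2\lambda^{1-\alpha}=\tilde O(\lambda^{1/(1+\alpha)}).$$

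We conclude again by Markov's inequality and Lemma A.3.

**Proof of (iii).** Let $\kappa=(1-\alpha)/\alpha$, and put $b_l=\exp(-2^{\kappa l})$ for $l\ge1$. Split the coordinates into blocks of even sizes $d_l\ge1/b_l$. In block $l$, take the orthonormal vectors

$$u_l=d_l^{-1/2}(1,1,\dots,1),\qquad v_l=d_l^{-1/2}(1,-1,\dots,1,-1).$$

Let $Y=1$, and let $X=b_lu_l\pm v_l$ with probability $2^{-l-1}$ each. The parameter $\sum_lu_l$ makes no error, so $\mathrm B(1/4,0)$ holds.

Write $U_l=\langle\theta,u_l\rangle$ and $V_l=\langle\theta,v_l\rangle$. Both points of block $l$ are classified correctly exactly when $|V_l|\le b_lU_l$. This event has prior probability at least $b_l/4$. Conditioning on it for all $l\le k$ gives $\Psi_\lambda=O(2^{\kappa k}+\lambda2^{-k})$. Taking $2^k\asymp\lambda^\alpha$ yields $\Psi_\lambda=O(\lambda^{1-\alpha})$, and Theorem 4.1 gives the rate of the Gibbs posterior.

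Let $q=\bigotimes_i\mathcal N(m_i,s_i^2)$ be the mean field approximation. Comparison with $\pi$ shows that $\mathcal K(q,\pi)\le\lambda+1\le2n$. By (F2),

$$\|m\|^2+\sum_i(s_i-1)^2\le4n.$$

Let $l$ be the smallest index with $b_l\le1/(144n)$. Under $q$, both $U_l$ and $V_l$ have standard deviation $(d_l^{-1}\sum_{i\in\text{block }l}s_i^2)^{1/2}$, which lies in $[1/2,3/2]$. In particular, $q(|U_l|)\le4\sqrt n$. Hence

$$q(|V_l|\le b_lU_l)\le q(|V_l|\le b_l^{1/2})+q(|U_l|\ge b_l^{-1/2})\le2\sqrt{b_l}+4\sqrt{nb_l}\le\tfrac12 .$$

So $q(L)\ge2^{-l-2}$. By the minimality of $l$, we have $2^l\le2\{\log(144n)\}^{1/\kappa}$, which gives the claim. $\square$

### A.6 Proofs of Section 5

*Proof of Corollary 5.1.* The map $\theta\mapsto\theta/\sqrt T$ sends $\pi^T$ to $\pi$ and $\mathcal G_M^T$ to $\mathcal G_M$, and it leaves $f_\theta$ unchanged. Hence $\Psi^T_\lambda(\mathcal G_M^T)=\Psi_\lambda(\mathcal G_M)$.

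In setting (a), $L$ is unimodal with

$$\phi(x,t)=|2\mathbb P(Y=1\mid X=x)-1|\;\mathbf 1\big\{\mathbf 1\{t\ge0\}\ne\bar f(x)\big\}.$$

This function is monotone in $t$ and bounded by one, so Theorem 4.2(i) gives (3).

In setting (b), the function $L'(\theta)=\mathbb P(f_\theta(X)\ne\bar f(X))$ is unimodal for the same reason, and $L\le L'\le CL$. Its exact free energy is at most $C\Psi_\lambda$, and its restricted free energy is at least that of $L$. Applying Theorem 4.2(i) to $L'$ gives (3).

Finally, the second inequality of Theorem 4.1 gives $\Psi_\lambda\le2\lambda s_n$. Insert this in (3) and apply the first inequality. $\square$

*Proof of Proposition 5.2.* Let $N=\lceil\log\lambda\rceil$ and $Y=1$, and let $X$ be uniform on the $2N$ points $e_0\pm e_j$, $1\le j\le N$. The event $\{\theta_0\ge\max_{1\le j\le N}|\theta_j|\}$ has prior probability $1/(2N+2)$, and $L$ vanishes on it. So $\Psi_\lambda\le\log(2N+2)$.

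Let $q$ be a Gaussian distribution with $\lambda q(L)\le N$, as otherwise there is nothing to prove. Denote its marginal means and standard deviations by $m_j$ and $s_j$. Each point is misclassified with probability at most $2N^2/\lambda$. For large $\lambda$ this forces

$$m_0\pm m_j\ge t\,\mathrm{sd}_q(\theta_0\pm\theta_j),\qquad t=\sqrt{\log\lambda}.$$

Adding the two inequalities gives $m_0\ge ts_j$ for all $j\ge1$. So either $m_0\ge t/2$, or $s_j\le1/2$ for all $j\ge1$. In both cases, (F2) gives $\mathcal K(q,\pi)\ge\frac18\log\lambda$. $\square$

### A.7 Proofs of Section 6

*Proof of Lemma 6.1.* For the Bayes benchmark, let $\phi(x,\cdot)$ be the conditional excess risk.

For a minimiser $\bar\theta$, subdifferentiation commutes with expectation because the loss is convex and Lipschitz. There is therefore a measurable subgradient $g(z)$ of $\ell(y,\cdot)$ at $\langle\bar\theta,x\rangle$ such that $\mathbb E[g(Z)X]=0$. Take

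$$\phi(z,t)=\ell(y,t)-\ell(y,\langle\bar\theta,x\rangle)-g(z)\{t-\langle\bar\theta,x\rangle\}.$$

At $t=\langle\theta,x\rangle$, the last term has mean zero for almost every $\theta$.

In both cases $\phi$ is nonnegative, convex and $2$-Lipschitz in $t$. Condition (G) follows from $2|u|\le e^{u^2}$. $\square$

*Proof of Corollary 6.2.* The prior mass condition gives $\Psi_\lambda\le\frac32n\varepsilon_n^2$, so that $M\ge400\Psi_\lambda$.

We have $\mathbb Ee^{-D_\theta/2}\le e^{-h^2(\theta)}$. Apply (F1) to $nh^2(\theta)-\frac12\sum_iD_\theta(Z_i)$ and use (4), as in Alquier and Ridgway (2020). For any prior and any family $\mathcal F$, this gives

$$n\,\mathbb E\,\tilde\rho_\lambda(h^2)\le\mathbb EJ_n(\tilde\rho_\lambda)\le\Psi_\lambda(\mathcal F)+1 .$$

Both bounds now follow from Theorem 4.2.

In the three models listed in (i), $\phi(x,t)$ is bounded above and below by constant multiples of $\psi(|t-f_0(x)|)$. Here $\psi(v)=v^2$ in the Gaussian model, and $\psi(v)=\min(v^2,v)$ in the other two. These functions are increasing and satisfy $\psi(sv)\le s^2\psi(v)$ for $s\ge1$. Condition (D) then follows from

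$$|v+uh|\le\max(1,|u|)\max(|v-h|,|v+h|)\qquad\text{and}\qquad\max(1,u^2)\le e^{|u|}.\qquad\square$$
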